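# Lower Bounds and Additive Budget Relaxation for Robust Weak Submodular Sensor Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far a sensing budget must be relaxed to bring the worst of $n$ monotone weak submodular objectives within a factor $1-\epsilon$ of the robust optimum. For objectives with weak-submodularity parameter $w$, the usual saturation argument needs a factor of about $w\ln(n/\epsilon)$. We show that the costs of robustness and of weak submodularity add instead of multiplying. Our hardness results assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, with $w>1$ at most polylogarithmic in $n$ and $1/\epsilon\ge2$ at most polynomial in $n$. For objectives with submodularity ratio at least $1/w$, the best polynomial-time relaxation factor is asymptotically
$$\min_{p\ge1}\frac{\ln n+p\ln(1/\epsilon)}{1-(1-1/w)^p}.$$
For the smaller class with weak-submodularity constant at most $w$, the factor $2+\ln n+w\ln(1/\epsilon)$ suffices. Neither logarithmic coefficient can be reduced, and the whole bound is asymptotically optimal within a factor $2-\ln2<1.31$. Finally, for fixed $\epsilon$, we construct instances with nonuniform costs on which the Random-WSSA algorithm of Kaya et al. needs a factor $\Omega(w\ln(1+n/w))$, whatever its sample sizes.

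## 1. Introduction

A sensor network often serves many tasks at once, and a selection of sensors is then judged by the task it serves worst. Even for submodular objectives, this max-min problem has no efficient approximation within the budget unless $\mathrm P=\mathrm{NP}$ [2]. One therefore allows the cost to exceed the budget by a *relaxation factor* $\alpha$ and tries to keep $\alpha$ small.

For submodular objectives, the saturation algorithm of Krause et al. [2] truncates each objective at a target and greedily covers their average. This method and its relatives [4, 5] reach a fraction $1-\epsilon$ of the optimum with $\alpha=O(\ln(n/\epsilon))$; see [6] for the related covering problem. The term $\ln n$ is unavoidable because the problem contains set cover [8, 9].

Many estimation objectives are only weak submodular. Kaya, Hibbard, Tanaka, Topcu and Hashemi [1] extend saturation to objectives with a bounded *weak-submodularity constant* (WSC) $w$. Under a martingale assumption, their Random-WSSA has a guarantee whose main term is proportional to $w[1+(L-1)\ln w+\ln(M/m)]$, where $L$ counts greedy iterations and $M/m$ is a ratio of marginal returns. Without sampling, the standard greedy analysis [3] gives $1+w\ln(n/\epsilon)$, even if one only assumes a *submodularity ratio* of at least $1/w$. We know of no better general bound.

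The closest lower bound is due to Harshaw et al. [7]. For one objective and no relaxation, they show that $1-e^{-1/w}$ is the best approximation ratio in the value-oracle model, for both notions of weak submodularity. This does not say how $w$ interacts with the number of objectives.

In this work, we study that interaction. The hardness statements below assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, $1<w\le(\ln n)^{O(1)}$ and $n^{-O(1)}\le\epsilon\le1/2$.

- For the submodularity ratio, we determine the optimal relaxation factor up to $1+o(1)$ (Theorems 1 and 3).
- For the WSC, we prove an asymptotic lower bound of $\max\{w\ln(1/\epsilon),\ \ln n+(\ln2)\,w\ln(1/\epsilon)\}$ and an upper bound of $2+\ln n+w\ln(1/\epsilon)$ (Theorems 2 and 3). A gap of at most $2-\ln2$ remains.
- Consequently, the two notions have different thresholds in the robust problem, although they agree for a single objective.
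- The multiplicative loss is a feature of Random-WSSA itself, so a better analysis cannot remove it (Theorem 4).

Our reduction follows the scheme developed for set cover [8–11], with partition systems replaced by weak submodular functions built for this purpose. Poisson estimates also govern the hardness of multi-coverage [12], and Chernoff bounds govern the approximation of covering integer programs [13]. Our algorithm uses a convex potential, in the tradition of oblivious rounding and multiplicative weights [14, 15].

Section 2 gives the intuition and Section 3 the definitions. Section 4 proves the lower bounds, and Section 5 analyzes the algorithm. Section 6 presents the example for Random-WSSA and compares the bounds numerically.

## 2. Motivation: Teams and Specialists

Consider a satellite constellation with $n$ tasks. One team of satellites can complete all tasks within the budget. Its readings are complementary, however, so the first member selected appears $w$ times less useful than the later ones. Each task can also be completed by a specialist satellite that helps no other task.

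A greedy rule applied to the average utility undervalues the team by a factor $w$. It can keep buying specialists, overpaying by that factor each time the number of unfinished tasks halves. This produces a loss of order $w\ln n$.

Suppose instead that each task is charged the $w$th power of its remaining deficit. Small improvements now count $w$ times more, while completing a task counts the same as before. This removes the bias against the team. Our lower bounds limit what any further idea could gain.

## 3. Preliminaries and Background

### 3.1 Notation

The ground set is $\mathcal N$, and $[n]=\{1,\dots,n\}$. We write $S+j$ for $S\cup\{j\}$ and $f_j(S)=f(S+j)-f(S)$. Sensors have costs $c_j>0$, and $c(S)=\sum_{j\in S}c_j$. All objectives are monotone nondecreasing with $f(\emptyset)=0$. Throughout,
$$x=\ln n,\qquad y=\ln(1/\epsilon),\qquad q=1-1/w .$$
Real-valued parameters are understood to be computed to sufficient precision.

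### 3.2 Weak Submodularity

**Definition 1 (Bounded WSC [1]).** The class $\mathcal W_w$ consists of the objectives satisfying $f_j(T)\le wf_j(S)$ for all $S\subseteq T$ and $j\notin T$.

**Definition 2 (Bounded submodularity ratio [3]).** The class $\mathcal R_w$ consists of the objectives satisfying
$$f(T)-f(S)\le w\sum_{j\in T\setminus S}f_j(S)\qquad\text{for all }S\subseteq T. \tag{1}$$

Both classes are closed under averaging. If $f\in\mathcal W_w$, we may telescope over $T\setminus S$, starting from any element $j_0$, to obtain
$$f(T)-f(S)\le f_{j_0}(S)+w\sum_{j\in T\setminus S,\ j\ne j_0}f_j(S). \tag{2}$$
In particular, $\mathcal W_w\subseteq\mathcal R_w$ for $w\ge1$.

### 3.3 Robust Selection

Given objectives $f^1,\dots,f^n$ and a budget $B$, let
$$\mathrm{OPT}=\max_{c(S)\le B}\ \min_{i\in[n]}f^i(S).$$
An *$(\alpha,\epsilon)$-solution* is a set $S$ with $c(S)\le\alpha B$ and $\min_if^i(S)\ge(1-\epsilon)\mathrm{OPT}$. A factor $\alpha$ is *achievable* for a class if a randomized polynomial-time algorithm, given $w$ and $\epsilon$, finds such a set with probability at least $2/3$ on every instance from the class. We define
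$$\alpha_{\mathcal R}=\min_{p\ge1}\frac{x+py}{1-q^p},\qquad \alpha_{\mathcal W}=x+wy,\qquad \underline\alpha=\max\{wy,\ x+wy\ln2\}.$$
These quantities satisfy
$$\frac{\alpha_{\mathcal W}}{2-\ln2}\le\underline\alpha\le\alpha_{\mathcal W}\le\alpha_{\mathcal R}\le\frac e{e-1}\,\alpha_{\mathcal W}. \tag{3}$$
For the first inequality, write $\alpha_{\mathcal W}=(x+wy\ln2)+(1-\ln2)wy$. The third follows from $1-q^p\le\min\{1,p/w\}$, and the fourth from choosing $p=w$.

Our hardness results cover the following range.

**Assumption 1.** The parameters $w=w(n)$ and $\epsilon=\epsilon(n)$ are rationals computable in time polynomial in $n$. For some constant $C$ and all large $n$, we have $1<w\le(\ln n)^C$ and $n^{-C}\le\epsilon\le1/2$.

### 3.4 Label Cover

A Label Cover instance of size $s$ has vertex sets $A$ and $V$, each of size at most $s$, and an explicit distribution over constraints $(a,v,\pi)$. Here $a\in A$, $v\in V$, and $\pi$ is a possibly partial map from $[s]$ to $[s]$. A labeling $\sigma:A\cup V\to[s]$ satisfies the constraint if $\pi(\sigma(a))=\sigma(v)$. The *value* is the largest probability with which a labeling satisfies a random constraint.

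**Lemma 1 (Dinur and Steurer [8, Corollary 1.4]).** *For every constant $c_0>0$, it is NP-hard to distinguish instances of value $1$ from instances of value at most $(\log s)^{-c_0}$.*

We may assume that $a$ is uniform, at the price of doubling the soundness bound and allowing $|A|\le2s$. To see this, replace a vertex $a$ of probability $\mu(a)$ by $\lfloor2|A|\mu(a)\rfloor$ copies. Choose a uniform copy, and then a constraint conditioned on its original vertex. There are between $|A|$ and $2|A|$ copies, so the copies of $a$ have total probability at most $2\mu(a)$. For a fixed labeling of $V$, all these copies have the same best label. Hence the value at most doubles, and value $1$ is preserved.

## 4. Lower Bounds on the Relaxation Factor

We first reduce hardness to the design of a single set function. We then design one for each class.

### 4.1 From Templates to Hardness

**Definition 3 (Template).** A *template* is a nonincreasing function $G:2^{[s]\times[d]}\to[0,1]$ such that $G(\emptyset)=1$ and $G$ vanishes on every full row $\{\ell\}\times[d]$. A *pullback* of $G$ is an objective of the form
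$$f(S)=1-G(X(S)),\qquad X(S)=\bigcup_{j\in S}X_j,$$
where each sensor $j$ is assigned an arbitrary set of cells $X_j\subseteq[s]\times[d]$.

**Definition 4 (Spread sets).** A random set $X\subseteq[s]\times[d]$ is *$t$-spread* if it contains each cell $(\ell,m)$ independently with a probability $\xi_\ell$, where $\max_\ell\xi_\ell\le t^{-2}$ and $\sum_\ell\xi_\ell=t$.

In the reduction, a perfect labeling fills a row. When no good labeling exists, a selection of cost below $tB$ often does no better than a $t$-spread set.

**Lemma 2 (Reduction).** *Let Assumption 1 hold, let $\mathcal F$ be $\mathcal W_w$ or $\mathcal R_w$, and fix $\kappa\in(0,1)$. Let $t=t(n)\to\infty$ with $t\le(\ln n)^{O(1)}$. Suppose that, for all large $n$ and all $s\le n^\kappa$, one can construct in randomized time $n^{O(1)}$ a positive integer $g\le n^{O(1)}$ and a polynomial-time evaluable function $G$ on subsets of $[s]\times[d]$, with $d=O(1)$, such that with probability $1-o(1)$:*

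1. *$G$ is a template, and all its pullbacks lie in $\mathcal F$;*
2. *every $t$-spread set $X$ satisfies $g\Pr[G(X)>g\epsilon]\ge n^{\kappa-1}$.*

*Then, for every constant $\delta\in(0,1)$, the factor $(1-\delta)t$ is not achievable for $\mathcal F$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even with unit costs.*

*Proof.* Take a Label Cover instance of size $s$ with $a$ uniform, and put $n=s^{\lceil3/\kappa\rceil}$. Since $t$ is polylogarithmic in $s$, Lemma 1 lets us assume that the value is either $1$ or at most $t^{-7}$. Construct $G$ and $g$, and condition on properties 1 and 2.

**The instance.** Let $\mathcal N=A\times[s]$, with unit costs and $B=|A|$. A random *test* is generated as follows. Draw $v$ from its marginal distribution. For every cell $(\ell,m)$, independently draw a constraint $(a_{\ell m},v,\pi_{\ell m})$ conditioned on $v$. Assign to the sensor $(a,\sigma)$ the cells
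$$X_{(a,\sigma)}=\{(\ell,m):a_{\ell m}=a,\ \pi_{\ell m}(\sigma)=\ell\}.$$
This defines a pullback of $G$. Generate $ng$ independent tests, divide them into $n$ groups of $g$, and let $f^i$ be the average of the pullbacks in group $i$. Then $f^i\in\mathcal F$.

**Completeness.** Let $\sigma$ satisfy all constraints, and select the $B$ sensors $(a,\sigma(a))$. In a test with vertex $v$, they fill row $\sigma(v)$. Thus $\mathrm{OPT}=1$.

**Soundness.** Suppose that the value is at most $t^{-7}$, and fix $S$ with $|S|\le(1-\delta)tB$. Define
$$S_a=\{\sigma:(a,\sigma)\in S\},\qquad \xi_\ell(v)=\Pr[\ell\in\pi(S_a)\mid v].$$
Given $v$, the set $X(S)$ contains each cell $(\ell,m)$ independently with probability $\xi_\ell(v)$.

We have $\mathbb E_v\sum_\ell\xi_\ell(v)\le\mathbb E_a|S_a|\le(1-\delta)t$. By Markov's inequality, $\sum_\ell\xi_\ell(v)\le t$ with probability at least $\delta$.

Next, label each $v$ by a maximizer of $\xi_\ell(v)$, and each $a$ by a uniform element of $S_a$ (arbitrarily if $S_a$ is empty). Since $\Pr[|S_a|>t^4]\le t^{-3}$, comparing this labeling with the value gives
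$$t^{-7}\ge t^{-4}\Big(\mathbb E_v\max_\ell\xi_\ell(v)-t^{-3}\Big).$$
Hence $\mathbb E_v\max_\ell\xi_\ell(v)\le2t^{-3}$, and $\max_\ell\xi_\ell(v)>t^{-2}$ with probability at most $2/t$.

For large $s$, it follows that with probability at least $\delta/2$ we have both $\sum_\ell\xi_\ell(v)\le t$ and $\max_\ell\xi_\ell(v)\le t^{-2}$. As $s\ge t^3$, these probabilities can then be increased to those of a $t$-spread set. Increasing them can only lower the probability that $G>g\epsilon$. Therefore each test satisfies $G(X(S))>g\epsilon$ with probability at least $\delta n^{\kappa-1}/(2g)$.

One such test forces the objective of its group below $1-\epsilon$. The probability that there is no such test is at most
$$\exp(-\delta n^\kappa/2)\le\exp(-\delta s^3/2).$$
There are at most $2^{2s^2}$ sets $S$. So, with probability $1-o(1)$, every set of size at most $(1-\delta)tB$ has $\min_if^i(S)<1-\epsilon$.

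Finally, run an algorithm achieving the factor $(1-\delta)t$. Accept if its output has size at most $(1-\delta)tB$ and value at least $1-\epsilon$. We accept with probability at least $2/3-o(1)$ in the first case and $o(1)$ in the second. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

We will verify property 2 using the following estimate.

**Lemma 3.** *Let $t\ge2$, let $\xi$ be as in Definition 4, and let $h=\lfloor zt\rfloor$ with $0<z\le1$. Then*
$$\Pi:=\prod_\ell(1-\xi_\ell)\ge\frac{e^{-t}}2,\qquad E_h:=\sum_{|J|=h}\prod_{\ell\in J}\xi_\ell\ge\frac{e^{zt(1-\ln z)}}{15t^2}.$$

*Proof.* For $\xi\le1/2$ we have $\ln(1-\xi)\ge-\xi-\xi^2$. Hence $\Pi\ge e^{-t-1/t}\ge e^{-t}/2$.

Summing over ordered tuples of distinct indices gives
$$h!\,E_h\ge(t-ht^{-2})^h\ge t^h(1-h^2t^{-3})\ge t^h/2.$$
Let $\chi(r)=r\ln(et/r)$, with $\chi(0)=0$. The bound $h!\le e\sqrt h\,(h/e)^h$ gives $t^h/h!\ge e^{\chi(h)}/(et)$ for $h\ge1$, and this also holds for $h=0$. The function $\chi$ is concave and increasing on $[0,t]$, so
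$$\chi(zt)\le\chi(h)+\chi(1)=\chi(h)+\ln(et).$$
Combining these inequalities yields $E_h\ge e^{\chi(zt)}/(2e^2t^2)$, and $2e^2<15$. ∎

### 4.2 Objectives with Bounded Submodularity Ratio

**Theorem 1 (Hardness for $\mathcal R_w$).** *Let Assumption 1 hold, and suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every constant $\delta\in(0,1)$, the factor $(1-\delta)\alpha_{\mathcal R}$ is not achievable for $\mathcal R_w$, even with unit costs and explicitly given objectives.*

*Proof.* We apply Lemma 2 with $t=(1-\delta)\alpha_{\mathcal R}$. This excludes $(1-\delta)^2\alpha_{\mathcal R}$, which suffices because $\delta$ is arbitrary. The growth conditions on $t$ follow from $x\le\alpha_{\mathcal R}\le w(x+y)$.

**The template.** Take $d=2$. Set $G(X)=0$ if $X$ contains a full row. Otherwise, set
$$G(X)=q^{|X\cap([s]\times\{1\})|}.$$
Let $f$ be a pullback, and let $S\subseteq T$ satisfy $f(T)>f(S)$. Then $X(T)\setminus X(S)$ contains either a cell of the first column, or a cell that completes a row together with a cell of $X(S)$. In both cases, a sensor $j\in T\setminus S$ supplying this cell has $G(X(S+j))\le qG(X(S))$. Therefore
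$$wf_j(S)\ge G(X(S))\ge f(T)-f(S),$$
and $f\in\mathcal R_w$.

**The parameters.** Let $p\ge1$ attain the minimum defining $\alpha_{\mathcal R}$, and put
$$\beta=\ln(1/q),\qquad z=q^p,\qquad y'=\alpha_{\mathcal R}\beta z.$$
At $p$, the minimized expression has derivative $(y-y')/(1-z)$. Hence $y'\le y$, with equality if $p>1$. In either case $p(y-y')=y-y'$, so
$$\alpha_{\mathcal R}(1-z+z\ln z)=x+py-py'=x+y-y'. \tag{4}$$
Choose $g=\lfloor e^{(1-\delta)(y-y')}\rfloor$ and $h=\lfloor zt\rfloor$. Then $1\le g\le1/\epsilon$.

**The tail probability.** Let $X$ be $t$-spread. Consider the event that $X$ has exactly $h$ cells in the first column and no full row. On this event,
$$G(X)=q^h\ge e^{-\beta zt}=e^{-(1-\delta)y'}>g\epsilon.$$
The event has probability $E_h\Pi$. By Lemma 3 and (4),
$$gE_h\Pi\ge\frac{e^{(1-\delta)(y-y')}}2\cdot\frac{e^{-(1-\delta)(x+y-y')}}{30t^2}=\frac{n^{\delta-1}}{60t^2}.$$
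For large $n$, property 2 therefore holds with $\kappa=\delta/2$. ∎

The proof also explains the formula. Each unit of relaxation gives a test an approximately Poisson number of useful sensors, with mean one. Each of them removes a fraction $1/w$ of the deficit. When $p>1$, the bottleneck is the time for all $n$ tests to collect $y/\beta$ such sensors, as in the double Dixie cup problem [16]. When $p=1$, the threshold equals $w\ln(n/\epsilon)$, and ordinary averaging is already asymptotically optimal.

### 4.3 Objectives with Bounded WSC

The previous template has unbounded WSC, since a cell of the second column can be useless at one moment and decisive at the next. With bounded WSC, a sensor that will matter later must already have a proportionate marginal return. Our main construction conceals a coverage function under a geometrically decreasing one. A random code ensures that little remains to be covered when the coverage function is exposed.

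**Theorem 2 (Hardness for $\mathcal W_w$).** *Let Assumption 1 hold, and suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every constant $\delta\in(0,1)$, the factor*
$$(1-\delta)\max\Big\{w\ln\frac1\epsilon,\ \ln n+(\ln2)\,w\ln\frac1\epsilon\Big\}$$
*is not achievable for $\mathcal W_w$, even with unit costs and explicitly given objectives.*

*Proof.* We first show that if $F=1-G$ lies in $\mathcal W_w$, then so does every pullback $f$. Given $S\subseteq T$ and $j\notin T$, let $Z=X_j\setminus X(T)$. Adding the cells of $Z$ one at a time gives
$$f_j(T)=F(X(T)\cup Z)-F(X(T))\le w\big[F(X(S)\cup Z)-F(X(S))\big]\le wf_j(S).$$

Put $Y=wy$. We apply Lemma 2 with $t=(1-\delta)\underline\alpha$, $g=1$ and $\kappa=\delta^2/1000$. As before, the second factor $1-\delta$ is harmless. Call a set of cells *scattered* if it has at most one cell in each row. For each $n$, we use one of two templates.

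**Case 1: $\underline\alpha=Y$.** Let $d=\lceil2/\delta\rceil$, and define
$$\gamma(0)=1,\qquad \gamma(m)=\frac{w(d-m)}{1+w(d-1)}\quad(1\le m\le d). \tag{5}$$
Every decrement of $\gamma$ after the first is $w$ times the first. Delaying the value of a good set in this way is in the spirit of [7].

Let $G(X)=\prod_\ell\gamma(m_\ell)$, where $m_\ell$ counts the cells of $X$ in row $\ell$. The decrease caused by a new cell is a decrement of $\gamma$ multiplied by the factors of the other rows. Those factors are nonincreasing in $X$, so $1-G\in\mathcal W_w$.

A $t$-spread set fails to be scattered with probability at most $d^2\sum_\ell\xi_\ell^2\le d^2/t=o(1)$. Moreover,
$$\Pr[|X|\ge(d-1)Y]\le\frac{dt}{(d-1)Y}\le\frac{1-\delta}{1-\delta/2}\le1-\frac\delta2.$$
So, with probability at least $\delta/4$, the set $X$ is scattered and $|X|<(d-1)Y$. In that event,
$$G(X)=\Big(1+\frac1{w(d-1)}\Big)^{-|X|}>e^{-Y/w}=\epsilon.$$
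This proves property 2.

**Case 2: $\underline\alpha=x+Y\ln2>Y$.** Here $Y<4x$. With $Y'=(1-\delta)Y$, we have
$$t=(1-\delta)x+Y'\ln2>Y'.$$
Take $d=2$ and $D=\lfloor\delta x/8\rfloor$. If $\lfloor Y'\rfloor>2D$, put $L=\lfloor Y'\rfloor-D$ and $u=2^{L-D}$. Otherwise, put $L=0$ and $u=1$. In both cases,
$$L\le\lfloor t\rfloor,\qquad u\le n^3,\qquad \log_2u\ge Y'-1-\delta x/4. \tag{6}$$

*The code.* Draw $u$ independent *words*, each containing one independently and uniformly chosen cell from every row. Let $U(X)$ count the words containing $X$. We claim that, with probability $1-o(1)$,
$$U(X)\le D\qquad\text{whenever }|X|\ge L. \tag{7}$$
This is immediate if $u=1$. Otherwise, it suffices to consider scattered sets of size $L$, of which there are at most $(2s)^L$. Each satisfies
$$\Pr[U(X)\ge D]\le(u2^{-L})^D=2^{-D^2}.$$
Since $s\le n^\kappa$, we have $L\log_2(2s)\le4x+0.006\,\delta^2x^2$, whereas $D^2=(1-o(1))\delta^2x^2/64$. A union bound proves the claim. Fix words satisfying (7).

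*The template.* Let $\psi(0)=0$ and $\psi(m)=1+(m-1)/w$ for $m\ge1$. All increments of $\psi$ lie in $[1/w,1]$. Put $H_m=\psi(D)(1+1/w)^{L-m}$ for $0\le m\le L$, and define
$$H(X)=\begin{cases}H_{|X|}&\text{if $X$ is scattered and }|X|<L,\\ \psi(U(X))&\text{otherwise,}\end{cases}\qquad G(X)=\frac{H(X)}{H(\emptyset)}.$$
Sets that are not scattered lie in no word, so $H$ vanishes on them. By (7),
$$H(X)\le H_m\qquad\text{whenever }m\le L\text{ and }|X|\ge m. \tag{8}$$
Together with the monotonicity of $U$, this shows that $H$ is nonincreasing. Hence $G$ is a template.

*The WSC.* Let $X\subsetneq X'$, and let $\omega\notin X'$ be a cell. Suppose first that $X$ is scattered and $m=|X|<L$. Applying (8) to $X'$ and to $X+\omega$ gives
$$H(X')-H(X'+\omega)\le H_{m+1}=w(H_m-H_{m+1})\le w\big[H(X)-H(X+\omega)\big].$$
Otherwise, $H=\psi\circ U$ on all supersets of $X$. The difference $U(X)-U(X+\omega)$ counts the words that contain $X$ and omit $\omega$, so it is nonincreasing in $X$. Thus
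$$H(X')-H(X'+\omega)\le U(X')-U(X'+\omega)\le U(X)-U(X+\omega)\le w\big[H(X)-H(X+\omega)\big].$$
We conclude that $1-G\in\mathcal W_w$.

*The tail probability.* If $L=0$, then $H(\emptyset)=1$. Otherwise, $H(\emptyset)\le e^{(D+L)/w}\le e^{Y'/w}$. In both cases $H(\emptyset)<1/\epsilon$, so $U(X)\ge1$ implies $G(X)>\epsilon$.

Let $h=\lfloor t\rfloor\ge L$, and fix a set $J$ of $h$ rows. By (7), the words have at least $u/D$ distinct restrictions to $J$. A $t$-spread set equals any given restriction with probability at least $\Pi^2\prod_{\ell\in J}\xi_\ell$. Summing over $J$, and using Lemma 3 with $z=1$ and then (6), we obtain
$$\Pr[G(X)>\epsilon]\ge\frac uD\,E_h\Pi^2\ge\frac{ue^{-t}}{60Dt^2}\ge\frac{n^{3\delta/4-1}}{120Dt^2}.$$
This exceeds $n^{\kappa-1}$ for large $n$, so Lemma 2 applies. ∎

In particular, no guarantee of the form $a\ln n+b\,w\ln(1/\epsilon)+O(1)$ can have $a<1$ or $b<1$. Constant $\epsilon$ rules out the first possibility, and $\epsilon=n^{-C}$ with large $C$ rules out the second. When $\ln n$ and $w\ln(1/\epsilon)$ are equal, the theorem exceeds either term alone by the factor $1+\ln2$.

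## 5. A Saturation Method with Additive Relaxation

For a target $k>0$ and an exponent $p\ge1$, define the relative deficits and the potential
$$\Delta_i(S)=\max\{0,\,1-f^i(S)/k\},\qquad \Phi(S)=\sum_{i=1}^n\Delta_i(S)^p.$$
The choice $p=1$ gives the truncated average used in [1, 2].

> **Algorithm 1: Power Saturation**
>
> **Input:** Objectives, costs, budget $B$, target $k$, exponent $p$, accuracy $\epsilon$.
>
> 1. Discard all sensors with $c_j>B$, and set $S\gets\emptyset$.
> 2. While $\max_i\Delta_i(S)\ge\epsilon$ and an unselected sensor remains, add one that maximizes $[\Phi(S)-\Phi(S+j)]/c_j$.
> 3. Return $S$.

The key point is that, for bounded WSC, the exponent $p=w$ restores the full rate of progress of the submodular case.

**Lemma 4.** *Suppose that $f^i(O)\ge k$ for all $i$. Then, for every $S$,*
$$\sum_{j\in O\setminus S}[\Phi(S)-\Phi(S+j)]\ge\lambda\,\Phi(S),$$
*where one may take*

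1. *$\lambda=1-q^p$, if all objectives lie in $\mathcal R_w$;*
2. *$\lambda=1$, if all objectives lie in $\mathcal W_w$ and $p=w$.*

*Proof.* Fix $i$ with $\Delta_i(S)>0$, and put $a_j=f^i_j(S)/(k\Delta_i(S))$ for $j\in O\setminus S$. Let $\phi(a)=1-(1-a)^p$ for $0\le a\le1$, and $\phi(a)=1$ for $a>1$. Adding $j$ decreases $\Delta_i(S)^p$ by the fraction $\phi(a_j)$. It therefore suffices to prove $\sum_j\phi(a_j)\ge\lambda$. Note that $\phi$ is concave and nondecreasing, with $\phi(0)=0$.

In the first case, (1) with $T=S\cup O$ gives $\sum_ja_j\ge1/w$. Hence
$$\sum_j\phi(a_j)\ge\phi\Big(\sum_ja_j\Big)\ge\phi(1/w)=1-q^p.$$

In the second case, let $a=\max_ja_j>0$. We may assume $a<1$. Applying (2) with a maximizer as $j_0$ gives $\sum_ja_j\ge a+(1-a)/w$. By concavity,
$$\sum_j\phi(a_j)\ge\frac{\phi(a)}a\sum_ja_j\ge\phi(a)\,\frac{1+(w-1)a}{wa}.$$
Now $(1-a)^{w-1}(1+(w-1)a)\le e^{-(w-1)a}e^{(w-1)a}=1$. It follows that
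$$\phi(a)\ge1-\frac{1-a}{1+(w-1)a}=\frac{wa}{1+(w-1)a},$$
so the sum is at least $1$. ∎

**Theorem 3 (Performance of Power Saturation).** *Let $w\ge1$ and $0<\epsilon<1$, and let $p,\lambda$ be as in Lemma 4. If $0<k\le\mathrm{OPT}$, Algorithm 1 uses $O(n|\mathcal N|^2)$ evaluations and returns a set with*
$$\min_if^i(S)>(1-\epsilon)k,\qquad c(S)\le\Big(1+\frac{x+py}\lambda\Big)B.$$
*With a line search over $k$, the factor $2+\alpha_{\mathcal R}$ is achievable for $\mathcal R_w$, and $2+\alpha_{\mathcal W}$ is achievable for $\mathcal W_w$. Both algorithms are deterministic.*

*Proof.* Let $O$ be optimal. None of its sensors is discarded, and $\Phi(S)=0$ once $O\subseteq S$. So the loop ends with all deficits below $\epsilon$.

By Lemma 4 and $c(O)\le B$, each selected sensor satisfies
$$\Phi(S+j)\le(1-\lambda c_j/B)\,\Phi(S).$$
The set $S'$ held before the last addition therefore obeys
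$$\epsilon^p\le\Phi(S')\le ne^{-\lambda c(S')/B}.$$
This gives $c(S')\le B(x+py)/\lambda$, and the last sensor costs at most $B$.

For the line search, we may assume $\mathrm{OPT}>0$, returning $\emptyset$ if no run succeeds. Let $k_{\min}$ be the smallest positive value of any $f^i(\{j\})$. By (1), every objective has a positive singleton in $O$, so $\mathrm{OPT}\ge k_{\min}$.

Put $\epsilon'=\epsilon e^{-\lambda/p}$ and $\tau=\epsilon-\epsilon'$. Consider the targets $k_{\min}(1+\tau)^m$, $m\ge0$, up to $\min_if^i(\mathcal N)$. Call a target successful if the run with accuracy $\epsilon'$ meets that accuracy at cost at most $(2+(x+py)/\lambda)B$. Every target at most $\mathrm{OPT}$ is successful.

Bisection finds a successful target $k$ whose successor is unsuccessful or out of range. Then $(1+\tau)k>\mathrm{OPT}$, and the resulting set has value at least
$$\frac{1-\epsilon'}{1+\tau}\,\mathrm{OPT}\ge(1-\epsilon)\,\mathrm{OPT}.$$
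The number of runs is polynomial in the bit lengths of the values and parameters. Choose the minimizing $p$ for $\mathcal R_w$, and $p=w$ for $\mathcal W_w$. ∎

Under the hypotheses of Theorem 1, the threshold for $\mathcal R_w$ is thus $(1+o(1))\alpha_{\mathcal R}$. The two classes are also separated. For fixed $w>1$ and $\epsilon=1/n$, the ratio $\alpha_{\mathcal R}/\alpha_{\mathcal W}$ is a constant. It exceeds $1$ because $1-q^p<1$ makes the third inequality of (3) strict. Hence the factor achieved for $\mathcal W_w$ is not achievable for $\mathcal R_w$.

## 6. Examples

### 6.1 A Hard Instance for Random-WSSA

Random-WSSA [1] tries a sequence of targets $k$. For each one, its subroutine DRG repeatedly draws a uniform sample of the unselected sensors. It adds the sampled sensor with the best ratio of gain to cost for $\sum_i\min\{f^i,k\}$, and stops when all objectives reach $k$. The final output is the empty set or a DRG output of cost at most $\alpha B$. The next result needs no complexity assumption.

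**Theorem 4 (Limits of Random-WSSA).** *Let $w\ge1$, let $n$ and $P$ be positive integers, and let $\epsilon,\delta\in(0,1)$. There is an instance with $n$ objectives in $\mathcal W_w$ and nonuniform costs $c_j\le B$ that has the following property. If*
$$\alpha<(1-\delta)(1-\epsilon)\,w\ln(1+n/w),$$
*then Random-WSSA, with at most $P$ targets and any positive sample sizes, returns a set of value less than $(1-\epsilon)\mathrm{OPT}$ with probability at least $1-\delta$.*

*Proof.* Put $B=1$ and $\rho=(1-\delta)(1-\epsilon)$. Choose $d$ so large that $k_0=\rho d/(d-1)$ satisfies $k_0+1/(d-1)\le1-\epsilon$.

The instance has a team $O$ of $d$ sensors, each of cost $1/d$. For each $i\in[n]$, it also has $K$ specialists of cost
$$b_i=\frac{\rho w}{i-1+w}\le1,$$
where $K$ is chosen below. Let $f^i(S)=1$ if $S$ contains a specialist for $i$. Otherwise, let $f^i(S)=1-\gamma(|S\cap O|)$, with $\gamma$ from (5). A specialist's marginal return never increases, and a team member's increases by a factor of at most $w$. Thus $f^i\in\mathcal W_w$. The team shows that $\mathrm{OPT}=1$.

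We have $\sum_ib_i\ge\rho w\ln(1+n/w)>\alpha$. Consequently, a set $S$ of cost at most $\alpha$ lacks a specialist for some task, and its value is $1-\gamma(|S\cap O|)$.

Consider a run with $k\le k_0$ and final cost at most $\alpha$. It stops as soon as this value reaches $k$, and one step raises the value by at most $1/(d-1)$. Its output therefore has value less than $1-\epsilon$.

Now consider a run with $k>k_0$. To finish at cost at most $\alpha$, it must select a team member within its first $I=\lceil\sum_ib_i/\min_jc_j\rceil$ steps. Note that $I$ does not depend on $K$.

Suppose that no team member has been selected yet, and let $i$ be the largest index of a task without a selected specialist. At most $i$ tasks are unfinished, so a team member has gain-to-cost ratio at most
$$\frac{id}{1+w(d-1)}\le\frac{ik_0}{\rho w}<\frac k{b_i}.$$
The right side is the ratio of each of the $K$ specialists for $i$. A team member can thus be selected only if the sample meets $O$ and misses all these specialists. Viewing the sample as a prefix of a random ordering, this has probability at most $d/(d+K)$.

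Taking $K\ge PId/\delta$ and applying a union bound over steps and targets completes the proof. ∎

For example, take $\epsilon=1/2$ and $w=\lceil\ln n\rceil$. Random-WSSA then needs $\alpha=\Omega(\ln^2n)$, while Power Saturation achieves $\alpha=O(\ln n)$.

### 6.2 Numerical Comparison

The table evaluates the formulas of Section 3.3 at $\epsilon=n^{-\theta}$. Each bound is shown as a multiple of $\ln n$.

| $w$ | $\theta$ | Averaging bound $w\ln(n/\epsilon)$ | Threshold for $\mathcal R_w$ | Upper bound for $\mathcal W_w$ | Lower bound for $\mathcal W_w$ |
|---|---|---|---|---|---|
| 2 | 0.1 | 2.20 | 1.48 | 1.20 | 1.14 |
| 2 | 1 | 4.00 | 3.86 | 3.00 | 2.39 |
| 10 | 0.1 | 11.00 | 3.06 | 2.00 | 1.69 |
| 10 | 1 | 20.00 | 14.54 | 11.00 | 10.00 |

## 7. Conclusion

Under Assumption 1 and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best relaxation factor for robust weak submodular selection is $\Theta(\ln n+w\ln(1/\epsilon))$. We determined it asymptotically for bounded submodularity ratio, and within a factor $2-\ln2$ for bounded WSC. Raising the deficits to a suitable power attains our upper bounds, whereas Random-WSSA can incur a multiplicative loss.

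The exact constant for bounded WSC remains open when the two terms are comparable. Our hard objectives are also synthetic, and it would be useful to know whether mean-square error objectives admit a smaller factor.
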